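# Sharp Limits on Free Exploration in Instrument-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kallus's instrument-armed bandit (IAB) problem, an arm only recommends a treatment, and the known algorithms have logarithmic compliers' regret. We ask how far this can be improved when effects are constant, noise is Gaussian, and compliance depends on the noise in an arbitrary, unknown way. Consider two arms with gap $\Delta$, a fraction $p$ of compliers, and a remainder made of always-takers of both kinds. We prove a worst-case lower bound of $(8\pi^2-o(1))/(p\Delta^3)$ on the regret over an infinite horizon, and we attain it without tuning. Knowing the gap divides the constant by exactly 16. With three or more arms, we construct instances on which logarithmic regret is unavoidable. For rare noncompliance and small gaps, the optimal worst-case coefficient of $\log T$ is the Lai–Robbins sum with its smallest term deleted.

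## 1 Introduction

A trial that always recommends its best treatment still sees the other treatments in use, because some subjects do not comply. If those subjects were chosen at random, their outcomes would provide free exploration and regret could be kept bounded. But they choose themselves, so their outcomes are confounded. The algorithms of Kallus [10] therefore pull every arm order $\log T$ times and estimate effects by two-stage least squares (2SLS). No matching lower bound is given there.

We study how much of this exploration is necessary. We work in the model of the numerical study in [10], which is the unit-variance Gaussian bandit with unrestricted confounding. The answer is that confounded observations always pay for the exploration of one suboptimal arm, and in the worst case they pay for no more.

With two arms, this removes the logarithm altogether. Our main lower bound shows, however, that confounding can postpone the benefit for about $e^{4\pi^2/\Delta^2}$ rounds. Total regret is then of order $\Delta^{-3}$, and we find its exact constant. With more arms, an arbitrarily small amount of noncompliance deletes one term of the Lai–Robbins sum, and we construct instances on which all other terms survive.

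## 2 The Gaussian Instrument-Armed Bandit Problem

There are $m\ge2$ arms and $m$ treatments. A unit has a compliance type $\chi:[m]\to[m]$ and potential rewards $Y(1),\dots,Y(m)$. In round $t$ a fresh unit is drawn. The experimenter pulls $Z_t$ without seeing it, and observes $X_t=\chi_t(Z_t)$ and $Y_t=Y_t(X_t)$. Compliers have $\chi=\iota$, the identity map, and make up a fraction $p_\iota$ of the population. The transition matrix is $P_{zx}=\mathbb P(\chi(z)=x)$.

**Assumption 1** (Gaussian constant effects). $Y(x)=\mu_x+\epsilon$ with $\epsilon\sim\mathcal N(0,1)$. The joint law of $(\chi,\epsilon)$ is otherwise arbitrary.

**Assumption 2** (Regularity). $P$ is invertible with positive diagonal, and the best treatment is unique.

An *instance* is a population satisfying both assumptions. Every instance satisfies the homogeneity, identifiability and subgaussian assumptions of [10], so our lower bounds also apply to that larger class.

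Let $\Delta_x=\max_y\mu_y-\mu_x$. Unless stated otherwise, we label treatments so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_m$. Let $n_z^{(T)}$ count the pulls of $z$ in $T$ rounds, and put

$$R(T)=\sum_z\Delta_z\,\mathbb E n_z^{(T)},\qquad R(\infty)=\sup_TR(T).$$

The compliers' regret is $\mathrm{CRegret}(T)=\sum_{t\le T}\mathbb I[\chi_t=\iota](Y_t(1)-Y_t)$. Since $Z_t$ is independent of unit $t$,

$$\mathbb E\,\mathrm{CRegret}(T)=p_\iota R(T).$$

An algorithm is *consistent* if $R(T)=o(T^a)$ for every $a>0$ on every instance. We write $\phi,\Phi$ for the standard normal density and CDF. The symbol $\pi$ always denotes the number.

### 2.1 Background and Related Literature

Bandits with observed noncompliance were studied by Della Penna et al. [5] and Stirn and Jebara [17]. Kallus [10] introduced compliers' regret and bounded it by $O(\log T)$ for algorithms tuned to the gaps and to $P$. Zhao et al. [18] and Della Penna [4] study how to identify the best treatment through instruments. We know of no earlier sublogarithmic bound or sharp constant for compliers' regret under unrestricted confounding.

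The closest work is that of Degenne et al. [3]. They show that *unconfounded* side observations, arriving at rate $\varepsilon$, give regret roughly $\sum_x\log(1/\varepsilon)/\Delta_x$. We borrow their device of proving a lower bound at a critical horizon and extending it by monotonicity.

Without side observations, the optimal coefficient of $\log T$ is $\sum_{x\ge2}2/\Delta_x$ [11]. For two arms, knowing the gap divides it by four [7]. In structured bandits, logarithmic regret is governed by the alternatives that the best arm cannot detect [8, 12]. Thm. 1 below is a nonparametric case of that principle, and our main work is to determine which such alternatives confounding can create. The three-stage design in Sec. 4.2 follows [6, 13].

Restrictions on outcome distributions are known to help identification under confounding or nonrandom missingness [2, 15]. Forming confidence sets by testing residuals is classical in instrumental variable analysis [1, 9]. The near-uniformity of a Gaussian modulo a short period is the smoothing phenomenon of lattice cryptography [16]. One step in the proof of Thm. 2 is modeled on Ritt's theorem on entire quotients of exponential sums, and we prove that step directly.

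## 3 Silent Shifts and Bounded Regret

If the experimenter guesses that the means are $\theta=\mu-d$, then the residuals $Y-\theta_X$ equal $\epsilon+d_X$. We call $d\in\mathbb R^m$ a *silent shift* if

$$\epsilon+d_{\chi(1)}\sim\mathcal N(0,1).$$

Pulls of the best arm can never refute such a guess. The guesses that matter lie in

$$\mathcal B=\{\theta:\theta_1\le\max\nolimits_{x\ge2}\theta_x\}.$$

Let $w_z(\theta)$ be the 1-Wasserstein distance between $\mathcal N(0,1)$ and the law of the residual under arm $z$. Let $\hat w_z(\theta)$ be the same distance for the empirical law from the $n_z$ pulls of $z$ so far. Put $r_t=\sqrt{2\log t}+(\log t)^{1/4}$. The following algorithm accepts a lower bound $\delta\ge0$ on the gap. With $\delta=0$ it needs no information about the instance.

> **Residual-test($\delta$)**
> Pull each arm once. In each later round $t$:
> 1. Let $\mathcal C_t$ be the set of $\theta$ whose two largest coordinates differ by at least $\delta$ and for which $\sqrt{n_z}\,\hat w_z(\theta)\le r_t$ for all $z$.
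> 2. Call an arm *plausible* if it is a maximizer of some $\theta\in\mathcal C_t$.
> 3. If exactly one arm is plausible, pull it. Otherwise pull an arm with the fewest pulls.

**Theorem 1.** *(a) Residual-test(0) has $R(T)=O(\log T)$ on every instance. It has $R(\infty)<\infty$ if no silent shift $d$ has $\mu-d\in\mathcal B$.*

*(b) If $\mu-d$ has a unique maximizer other than 1 for some silent shift $d$, then every consistent algorithm has $R(T)=\Omega(\log T)$.*

Proofs are collected after the references.

Taking means shows that silent shifts satisfy $(Pd)_1=0$. This is the one equation that 2SLS extracts from an arm. No form of confounding can prevent a second.

**Theorem 2.** *If $P_{11}<1$, the silent shifts span a subspace of dimension at most $m-2$.*

The construction behind Thm. 6 attains this dimension.

**Corollary 3.** *If $m=2$ and $P_{11}<1$, then Residual-test(0) has $R(\infty)<\infty$.*

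**Example 1.** In [10, Ex. 2], the best arm is labeled 5. Pulling it gives treatment 1 when $\epsilon$ is in its top decile and treatment 5 when $\epsilon$ is in its bottom decile. In between, the treatment is independent of $\epsilon$ and takes all five values.

The two tails force $d_1=d_5=0$ for a silent shift. The other treatments occur on a common bounded interval of $\epsilon$, and comparing endpoints of supports gives $d_2=d_3=d_4=0$. Hence Residual-test(0) makes a finite expected number of suboptimal pulls on this example. The two algorithms analyzed in [10] make order $\log T$.

## 4 Sharp Regret Bounds

### 4.1 Two Arms

Fix $P$ with $0<P_{12}<P_{22}<1$ and let $s=\det P=P_{22}-P_{12}$. Let $\bar R_\Delta(T)$ be the supremum of $R(T)$ over instances with this matrix and $|\mu_1-\mu_2|=\Delta$. Either treatment may be the better one. Fix $\tau\in(0,\infty]$ and let $T_\Delta=\lfloor e^{\tau/\Delta^2}\rfloor$, so that $\tau=\infty$ gives the infinite horizon.

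**Theorem 4.** *(a) Every algorithm that may know $P$, but not $\Delta$ or the horizon, has*

$$\limsup_{\Delta\to0}\Delta^3\bar R_\Delta(T_\Delta)\ge\frac{2\min\{\tau,4\pi^2\}}{s^2}.$$

*If the left side is finite, the same bound holds for the limit inferior.*

*(b) Every algorithm, even one that knows $P$, $\Delta$ and the horizon, has*

$$\liminf_{\Delta\to0}\Delta^3\bar R_\Delta(T_\Delta)\ge\frac{\min\{\tau,\pi^2\}}{2s^2}.$$

*Both parts remain true if the supremum is restricted to populations with $\chi(2)\ge\chi(1)$.*

**Theorem 5.** *For Residual-test(0), $\Delta^3\bar R_\Delta(T_\Delta)$ converges to the bound in (a). For Residual-test($\Delta$), it converges to the bound in (b).*

When $\chi(2)\ge\chi(1)$, as in [10, Thm. 5], we have $s=p_\iota$. The optimal worst-case compliers' regret over an infinite horizon is then asymptotic to

$$\frac{8\pi^2}{p_\iota\Delta^3}\quad\text{with unknown gap},\qquad\frac{\pi^2}{2p_\iota\Delta^3}\quad\text{with known gap}.$$

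To see where $\pi^2$ comes from, suppose a guess misstates the effect by $L$. Modulo $L$, its residuals do not depend on who took which treatment, so confounding cannot hide the error. But a Gaussian modulo $L$ is uniform up to about $e^{-2\pi^2/L^2}$, so this signal takes about $e^{4\pi^2/L^2}$ rounds to detect. The proof of Thm. 4 builds a population in which the best arm gives no stronger signal.

### 4.2 Three or More Arms

Let $m\ge3$ and define

$$\eta=\max_z(1-P_{zz}),\qquad\rho=\Delta_m/\Delta_2,\qquad c^-=\sum_{x=2}^{m-1}\frac2{\Delta_x}.$$

Thus $\eta\le1-p_\iota$, and $c^-$ is the Lai–Robbins sum without its smallest term.

**Theorem 6.** *Let $P$ and $\mu$ satisfy Asm. 2 and $\sum_{x=2}^{m-1}\Delta_x\le2P_{11}P_{1m}$. There is an instance with these parameters on which every consistent algorithm, even one that knows $P$ and $T$, has*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{P_{11}^2}{1+m\eta\rho}\;c^-.$$

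The matching algorithm knows only the horizon. Let $\ell=\log T$, $K=\log\ell$ and $J=\int\sqrt{\Phi(1-\Phi)}<\infty$. Write $\|v\|_a^2=\sum_za_zv_z^2$. Each stage below computes its statistics from its own observations only.

> **Pilot-test($T$)**
> 1. Pull each arm $\lceil\sqrt\ell\rceil$ times. Compute the 2SLS estimate $\hat\mu$, its maximizer $\hat x$ and its gaps $\hat\Delta_z$. Let $\hat{\mathcal B}$ be the set of $\theta$ of which $\hat x$ is not the unique maximizer. Choose $\hat a\in[1/K,K]^m$ to minimize $\sum_za_z\hat\Delta_z$ subject to $\inf_{\hat{\mathcal B}}\|\hat w(\theta)\|_a\ge\sqrt2+1/K$. If this is undefined or infeasible, go to stage 3.
> 2. Pull each arm $n_z=\lceil\hat a_z\ell\rceil$ times. If $\inf_{\hat{\mathcal B}}\|\hat w(\theta)\|_n>\sqrt{2\ell}+J\sqrt m$, commit to $\hat x$.
> 3. Otherwise, pull each arm $\lceil K\ell\rceil$ times and commit to a maximizer of the 2SLS estimate (any arm if it is undefined).

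Here the 2SLS estimate is $\hat P^{-1}$ times the vector of the arms' mean rewards, where $\hat P$ is the empirical transition matrix.

**Theorem 7.** *Pilot-test is consistent. On every instance with $P_{11}<1$ and $\eta\le1/4$,*

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le(1+8\eta\rho)^2\,c^-.$$

Both factors multiplying $c^-$ tend to one as $\eta\to0$ with $m$ and $\rho$ fixed. At $\eta=0$, however, the optimal coefficient is $c^-+2/\Delta_m$ [11]. The optimal coefficient is therefore discontinuous at perfect compliance, even under the worst confounding.

## 5 Conclusion

In the Gaussian model, the logarithmic bounds of [10] can be replaced by a constant for two arms and cannot in general for three. We found the two-armed constant exactly for small gaps. For more arms, our bounds match when noncompliance is rare and gaps are small, and the exact coefficient for a general $P$ remains open.

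The upper bounds rely on knowing the noise law. If it is only known to be subgaussian, any $d$ with $(Pd)_1=0$ can be hidden from the best arm by replacing $\epsilon$ with $\epsilon+d_{\chi(1)}$. The lower bounds show what confounding costs even when the noise law is known exactly.

# Proofs of the Characterizations

Throughout, $d=\mu-\theta$. We give each arm its own i.i.d. sequence of pairs $(X,\epsilon)$, used in order as the arm is pulled.

The 1-Wasserstein distance is the $L^1$ distance between CDFs, and it bounds differences of expectations of 1-Lipschitz functions. In particular, $w_z$ is continuous and

$$w_z(\theta)\ge|(Pd)_z|.\tag{1}$$

We use two standard facts. First, a 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$. Second, let $\mathrm{KL}_z$ be the divergence of the law of $(X,Y)$ under arm $z$ in instance $\nu$ from its law in $\nu'$. The Bretagnolle–Huber inequality and the divergence decomposition [14, Thm. 14.2, Lem. 15.1], applied to the event $\{n_1^{(T)}\le T/2\}$, give

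$$\sum_z\mathrm{KL}_z\,\mathbb E_\nu n_z^{(T)}\ge\log\frac{T}{4\big(\mathbb E_\nu[T-n_1^{(T)}]+\mathbb E_{\nu'}n_1^{(T)}\big)}.\tag{2}$$

**Lemma 1.** *If $\delta\le\Delta_2$, the number $I$ of rounds with $\mu\notin\mathcal C_t$ has $\mathbb EI\le Cm$ for a universal constant $C$.*

*Proof.* After $n$ pulls of an arm, $n\hat w_z(\mu)$ equals

$$S_n=\int\Big|\sum_{i\le n}(\mathbb I[\epsilon_i\le y]-\Phi(y))\Big|\,dy.$$

This is a submartingale, and it is $\sqrt n$-Lipschitz in $(\epsilon_1,\dots,\epsilon_n)$. By Minkowski's inequality, $\mathbb ES_n^2\le J^2n$. Doob's inequality for $e^{\lambda S_n}$ gives

$$\mathbb P\big(\max\nolimits_{n\le N}S_n>(J+u)\sqrt N\big)\le e^{-u^2/2}.$$

Put $\ell=\log t$ and cover $[1,t]$ by $O(\ell^2)$ blocks of the form $(N/(1+1/\ell),N]$. For large $t$,

$$u:=r_t(1+1/\ell)^{-1/2}-J\ge\sqrt{2\ell}+\ell^{1/4}/2.$$

Hence $\mathbb P(\exists n\le t:S_n>r_t\sqrt n)=O(\ell^2t^{-1}e^{-\ell^{3/4}/2})$, which is summable in $t$. ∎

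**Lemma 2.** *Let $\xi_{z,n}=\sup_\theta|\hat w_z(\theta)-w_z(\theta)|/(1+\|d\|_\infty)$, computed from $n$ pulls. Then $\mathbb P(\xi_{z,n}>u)\le C_m(nu^2)^{-3}$. Consequently, the first $M_u\ge1$ such that $\xi_{z,n}\le u$ for all $z$ and all $n\ge M_u$ has finite mean.*

*Proof.* Let $D_x(y)$ be the empirical mean minus the expectation of $\mathbb I[X=x](\mathbb I[\epsilon\le y]-\mathbb I[0\le y])$. The empirical and true residual CDFs differ by

$$\sum_xD_x(y-d_x)+\sum_x(\hat P_{zx}-P_{zx})(\mathbb I[d_x\le y]-\mathbb I[0\le y]).$$

So $\xi_{z,n}\le\sum_x(\int|D_x|+|\hat P_{zx}-P_{zx}|)$. The Marcinkiewicz–Zygmund inequality gives

$$\|D_x(y)\|_{L^6}\le Cn^{-1/2}\Phi(-|y|)^{1/6},\qquad\|\hat P_{zx}-P_{zx}\|_{L^6}\le Cn^{-1/2}.$$

Minkowski's and Markov's inequalities give the tail bound. Finally, $\mathbb EM_u\le1+\sum_{z,n}n\,\mathbb P(\xi_{z,n}>u)<\infty$. ∎

Call a round $t>m$ *wasted* if $\mu\in\mathcal C_t$ and a suboptimal arm is pulled. Arm 1 is plausible in such a round. Hence $\mathcal C_t$ meets $\mathcal B$, and the pulled arm has the fewest pulls.

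*Proof of Thm. 1.* (a) By Lemma 1 it suffices to count wasted rounds. On $\mathcal B$ we have $\|d\|_\infty\ge\Delta_2/2$. By (1) and invertibility, there is $c>0$ with $\max_zw_z\ge c(1+\|d\|_\infty)$ on $\mathcal B$. A wasted round $t\le T$ therefore has $\min_zn_z\le\max\{M_{c/2},4r_T^2/c^2\}$. This gives $R(T)=O(\log T)$.

Now suppose no silent shift leads into $\mathcal B$, so that $w_1>0$ on this closed set. Every $P_{1x}$ is then positive, since otherwise a large negative multiple of the $x$th unit vector would be such a shift. Also,

$$w_1(\theta)\ge\mathbb E|\epsilon+d_{\chi(1)}|-\mathbb E|\epsilon|\ge\min_xP_{1x}\|d\|_\infty-2.$$

By compactness, $w_1\ge c'(1+\|d\|_\infty)$ on $\mathcal B$ for some $c'>0$. A wasted round thus has $n_1\le\max\{M_{c'/2},4r_t^2/c'^2\}$.

Just after a wasted or initial pull of $z$, we have $n_z\le n_1+1$. Hence $t-1\le m(n_1+1)+I$, and so $n_1\ge t/(2m)$ once $t\ge2(I+m+1)$. All wasted rounds therefore occur by time $2(I+m+1)+2mM_{c'/2}+O(1)$, which has finite mean.

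(b) Let $\nu'$ have means $\mu-d$, the same $\chi(1)$, and noise $\epsilon+d_{\chi(1)}$. Draw $\chi(2),\dots,\chi(m)$ from the rows of $P$, independently of everything else. Then $\nu'$ is an instance and $\mathrm{KL}_1=0$. For $z\ge2$ and $X=\chi(z)$,

$$\mathrm{KL}_z\le\mathbb E_\nu\big[\log(1/P_{zX})+\epsilon d_X+d_X^2/2\big]<\infty.$$

By consistency, the right side of (2) is at least $(1-o(1))\log T$. ∎

*Proof of Thm. 2.* Let $X=\chi(1)$, and let $k\ge2$ be the size of its support. If the claim fails, there are silent shifts $d^1,\dots,d^{k-1}$ whose restrictions to the support are linearly independent. We work with these restrictions. Each has $\mathbb Ed^j_X=0$, so together with $\mathbf 1$ they form a basis of $\mathbb R^k$. Put $d^0=0$.

For $x$ in the support, define the entire function

$$h_x(t)=e^{-t^2/2}\,\mathbb E\big[e^{t\epsilon}\,\mathbb I[X=x]\big].$$

It satisfies $|h_x(t)|\le e^{(\operatorname{Im}t)^2/2}$, and $0<h_x\le1$ on the real line. Silence gives

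$$\sum_xe^{td^j_x}h_x(t)=1,\qquad j=0,\dots,k-1.\tag{3}$$

Let $D(t)$ be the determinant of this system. Subtracting row 0 from the others shows that

$$D(t)=t^{k-1}\det(\mathbf 1,d^1,\dots,d^{k-1})+O(t^k),$$

so $D\not\equiv0$. By Cramer's rule, $h_x=N_x/D$, where $N_x$ and $D$ are nonzero finite sums $\sum_ic_ie^{\lambda_it}$ with real $\lambda_i$.

In any such sum $E$, one term dominates when $|\operatorname{Re}t|$ is large, so that $1/3\le|E(t)/E(\operatorname{Re}t)|\le3$. Hence, for some $A$,

$$|h_x(t)|\le9h_x(\operatorname{Re}t)\le9\qquad\text{whenever }|\operatorname{Re}t|\ge A.$$

In the strip $|\operatorname{Re}t|\le A$, the function $h_x$ is bounded on both edges and grows at most like $e^{|t|^2/2}$. By the Phragmén–Lindelöf principle it is bounded there too. Liouville's theorem gives $h_x\equiv h_x(0)=P_{1x}$.

Now (3) says that $\mathbb Ee^{td^1_X}\equiv1$. Thus $d^1=0$, a contradiction. ∎

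# Proofs of Regret Bounds

**Lemma 3** (Mirror instances). *Fix $P$ as in Sec. 4.1 and let $0<\Delta<L\le1$. There are instances $\nu,\nu'$ with transition matrix $P$ and $\chi(2)\ge\chi(1)$ such that $\mu_1-\mu_2=\Delta$ and $\mu_2'-\mu_1'=L-\Delta$. As $L\to0$, uniformly in $\Delta$, they satisfy*

$$\mathrm{KL}_1=O(e^{-4\pi^2/L^2}),\qquad\mathrm{KL}_2\le(1+o(1))\,s^2L^2/2.$$

*Proof.* **Decomposing the Gaussian.** By Poisson summation,

$$\vartheta(y):=L\sum_{k\in\mathbb Z}\phi(y-kL)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/L^2}\cos(2\pi jy/L).$$

So $|\vartheta-1|\le\zeta:=3e^{-2\pi^2/L^2}$. Define

$$G(y)=\frac{L}{\vartheta(y)}\sum_{k\ge0}\phi(y-kL).$$

This function tends to 0 at $-\infty$ and to 1 at $+\infty$. The quotient rule gives $g:=G'=f/\vartheta^2$, where

$$f(y)=L^3\sum_{k\ge0>j}(k-j)\,\phi(y-kL)\,\phi(y-jL)>0.\tag{4}$$

Thus $g$ is a probability density. Reindexing the sums gives

$$G(y)-G(y-L)=L\phi(y)/\vartheta(y),\qquad G(-L-y)=1-G(y).$$

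Let $(V,U)$ have density $g(v)\vartheta(v+u)/L$ on $\mathbb R\times[0,L]$. By the first identity, this is a probability density and $\epsilon=V+U$ is exactly standard normal. By the second, $g(-L-v)=g(v)$.

**The instances.** Set $\chi(z)=1$ if $U<(1-q_z)L$, and $\chi(z)=2$ otherwise. Choose $q_z$ so that $\mathbb P(\chi(z)=2)=P_{z2}$. Then $|q_z-P_{z2}|\le\zeta$. Also $q_1<q_2$, so $\chi(2)\ge\chi(1)$.

Let $\nu$ have population $(\chi,\epsilon)$ and means $\mu=(\Delta,0)$. Let $\nu'$ have population $(\chi,-\epsilon)$ and means $\mu-d$, where $d=(q_1L,(q_1-1)L)$.

Fix an arm $z$ and write $X=\chi(z)$ and $h=(q_z-q_1)L$. Put

$$\tilde V=h-L-V,\qquad\tilde U=L-h-d_X-U.$$

The map $U\mapsto\tilde U$ reflects each of $[0,(1-q_z)L]$ and $[(1-q_z)L,L]$ onto itself. It therefore preserves both $X$ and Lebesgue measure. The reward under $\nu'$ is

$$\mu_X-d_X-V-U=\mu_X+\tilde V+\tilde U.$$

So the feedback under $\nu'$ is the same function of $(\tilde V,\tilde U)$ as the feedback under $\nu$ is of $(V,U)$. By data processing, $\mathrm{KL}_z$ is at most the divergence of $(V,U)$ from $(\tilde V,\tilde U)$. Their densities are within factors $1\pm\zeta$ of $g(v)/L$ and $g(v-h)/L$, respectively.

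**Arm 1.** Here $h=0$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}_1\le4\zeta^2/(1-\zeta)$.

**Arm 2.** Here $h=(s+O(\zeta))L$. Since $g=(1+O(\zeta))f$, Taylor's theorem gives

$$\mathrm{KL}_2\le\mathbb E\log\frac{f(V)}{f(V-h)}+O(\zeta)=h\,\mathbb E(\log f)'(V)-\frac{h^2}2\,\mathbb E(\log f)''(V^*)+O(\zeta),$$

where $|V^*-V|\le h$.

By (4), $f$ is the convolution of $\mathcal N(0,1/2)$ with a positive measure $\Gamma_L$ of mass $1+O(\zeta)$. Hence $\int f'=0$ and $\int|f'|=O(1)$. As $V$ has density $(1+O(\zeta))f$, the first term is $O(\zeta)$.

For the second term, $e^{y^2}f(y)$ is a positive mixture of exponentials and hence log-convex. So $-(\log f)''\le2$ everywhere. As $L\to0$, $V$ converges weakly to $\mathcal N(0,1)$, because $|V-\epsilon|\le L$. Characteristic functions then show that $\Gamma_L$ converges weakly to $\mathcal N(0,1/2)$. Consequently $f,f',f''$ converge locally uniformly to $\phi,\phi',\phi''$, and $-(\log f)''\to1$ locally uniformly. Since $V^*$ is tight, the second term is at most $(1+o(1))h^2/2$. ∎

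*Proof of Thm. 4.* Apply (2) to the instances of Lemma 3. For $T\le e^{4\pi^2/L^2}$, arm 1 contributes $O(1)$, so

$$(1+o(1))\frac{s^2L^2}2\,\mathbb E_\nu n_2^{(T)}\ge\log T-\log\big(\mathbb E_\nu n_2^{(T)}+\mathbb E_{\nu'}n_1^{(T)}\big)-O(1).\tag{5}$$

(a) We may assume that the limit superior is finite. Fix $\gamma\in(0,1)$ and set

$$L=(1+\gamma)\Delta,\qquad\tau'=\min\{\tau,4\pi^2\},\qquad T=\lfloor e^{\tau'/L^2}\rfloor.$$

The two instances have gaps $\Delta$ and $\gamma\Delta$, and $T\le T_\Delta\le T_{\gamma\Delta}$. Both expectations in (5) are therefore $O(\Delta^{-4})$, and the logarithm of their sum is $o(\log T)$. Thus

$$\bar R_\Delta(T_\Delta)\ge\Delta\,\mathbb E_\nu n_2^{(T)}\ge\frac{(2-o(1))\,\tau'}{s^2(1+\gamma)^4\Delta^3}.$$

Let $\Delta\to0$ and then $\gamma\to0$.

(b) Take $L=2\Delta$, $\tau'=\min\{\tau,\pi^2\}$ and $T=\lfloor e^{\tau'/\Delta^2}\rfloor\le T_\Delta$. Both instances now have gap $\Delta$. Let $N$ be the larger expectation in (5), so that $\bar R_\Delta(T_\Delta)\ge\Delta N$. Either $N\ge\Delta^{-5}$, or (5) gives $N\ge(1-o(1))\tau'/(2s^2\Delta^4)$. ∎

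**Lemma 4.** *Let $m=2$ and $L=d_1-d_2>0$. If $\hat w_1(\mu)\le u$ and $\hat w_1(\theta)\le u$, then*

$$u\ge\frac{L}{4\pi}\,\sin(\pi\hat P_{12})\,e^{-2\pi^2/L^2}.$$

*Proof.* Comparing the means of the two sets of residuals gives $|d_1-\hat P_{12}L|\le2u$.

Put $\omega=2\pi/L$ and $b=e^{-\omega^2/2}$. Let $A$ be the sample mean of $e^{i\omega\epsilon}$. Because $e^{i\omega d_1}=e^{i\omega d_2}$, the hypotheses give $|A-b|\le\omega u$ and $|e^{i\omega d_1}A-b|\le\omega u$. Hence $b|\sin(\pi d_1/L)|\le\omega u$.

The comparison of means gives $\sin(\pi\hat P_{12})\le|\sin(\pi d_1/L)|+\omega u$. Therefore $b\sin(\pi\hat P_{12})\le2\omega u$. ∎

*Proof of Thm. 5.* By Thm. 4, only upper bounds are needed. Swapping the labels preserves $s$ and the conditions on $P$, so suppose treatment 1 is best. Put $L_0=\Delta+\delta$. Fix $\gamma>0$ with $5\gamma<s$ and $2\pi\gamma\le\sin(\pi P_{12})$.

Let $M$ be the first sample size from which both arms always satisfy $|\bar\epsilon_z|\le\gamma L_0$ and $|\hat P_{z2}-P_{z2}|\le\gamma$. Here $\bar\epsilon_z$ is the sample mean of the noise. The maximal form of the subgaussian tail bound gives

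$$\mathbb P(M>n)\le4e^{-n\gamma^2L_0^2/2}+4e^{-2n\gamma^2},$$

so $\mathbb EM=O(L_0^{-2})$. Let $t(u)$ be the last $t$ with $r_t\sqrt{2/(t-1)}\ge u$. Then $t(u)=O(u^{-2}\log(1/u))$ as $u\to0$.

Consider a wasted round $t$ with $n_2\ge M$. Then $n_1\ge n_2$, so $n_1\ge(t-1)/2$. Moreover, some $\theta\in\mathcal C_t$ has $L=d_1-d_2\ge L_0$. Lemma 4 with $u=r_t/\sqrt{n_1}$ shows that

$$t\le T_*:=t\Big(\frac{L_0}{8\pi}\sin(\pi P_{12})\,e^{-2\pi^2/L_0^2}\Big),\qquad\log T_*\le(1+o(1))\frac{4\pi^2}{L_0^2}.$$

The residual means satisfy $|\bar\epsilon_z+d_1-\hat P_{z2}L|\le r_t/\sqrt{n_z}$ for both arms. Subtracting gives

$$(s-4\gamma)L_0\le r_t/\sqrt{n_1}+r_t/\sqrt{n_2}.$$

If $t>t(\gamma L_0)$, the first term on the right is below $\gamma L_0$, so $n_2\le r_t^2/((s-5\gamma)L_0)^2$. Consequently,

$$\mathbb En_2^{(T)}\le2+\mathbb EI+\mathbb EM+t(\gamma L_0)+\frac{r^2_{\min\{T,T_*\}}}{(s-5\gamma)^2L_0^2}.$$

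This bound is uniform over the instances, and every term but the last is $o(\Delta^{-4})$. At $T=T_\Delta$, the last numerator is at most $(2+o(1))\min\{\tau/\Delta^2,4\pi^2/L_0^2\}$. Substitute $L_0=\Delta$ or $L_0=2\Delta$, and let $\Delta\to0$ and then $\gamma\to0$. ∎

*Proof of Thm. 6.* The hypothesis implies $P_{1m}>0$. For $2\le x\le m-1$, put

$$L_x=\Delta_x/P_{11},\qquad b_x=\Delta_x/(P_{11}+P_{1x})\in(\Delta_x,L_x].$$

Then $\Lambda:=\sum_xL_x\le2P_{1m}$. Let $V$ have density $\min_{0\le u\le\Lambda}\phi(v+u)/Q$, where the normalizing constant satisfies

$$Q=2\Phi(-\Lambda/2)\ge1-\Lambda/\sqrt{2\pi}\ge1-P_{1m}.$$

Draw $X=\chi(1)$ from the first row of $P$. If $X\ne m$, set $\epsilon=V+\sum_xU_x$, with summands that are independent given $X$. Here $U_x$ is uniform on $[b_x,L_x]$ if $X=x$, and uniform on $[0,b_x]$ otherwise.

Since $\sum_xU_x\in[0,\Lambda]$, the subdensity of $\epsilon$ on $\{X\ne m\}$ is at most $(1-P_{1m})\phi/Q\le\phi$. Assign the remainder of $\phi$ to $\{X=m\}$, so that $\epsilon\sim\mathcal N(0,1)$. Draw $\chi(2),\dots,\chi(m)$ from the rows of $P$, independently of everything else. This defines $\nu$.

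Let $d^x$ have $d^x_1=L_x-b_x$, $d^x_x=-b_x$, and zeros elsewhere. Given $X\in\{1,x\}$, the pair $(X,U_x)$ is independent of the other summands, and $U_x$ is uniform on $[0,L_x]$. Adding $d^x_X$ exchanges the two pieces of this interval, which preserves the uniform law. So $d^2,\dots,d^{m-1}$ are silent. They are also linearly independent.

Let $\nu^x$ have the same types, noise $\epsilon+d^x_{\chi(1)}$, and means $\mu-d^x$. Its unique best treatment is $x$, because $b_x>\Delta_x$. Between $\nu$ and $\nu^x$ we have $\mathrm{KL}_1=0$ and, for $z\ge2$,

$$\mathrm{KL}_z=\tfrac12\sum_yP_{zy}(d^x_y)^2\le\tfrac12L_x^2\,(\mathbb I[z=x]+\eta).$$

By (2) and consistency,

$$\mathbb En_x^{(T)}+\eta\sum_{z\ge2}\mathbb En_z^{(T)}\ge(2-o(1))\frac{P_{11}^2\log T}{\Delta_x^2}.$$

Multiply by $\Delta_x$ and sum over $2\le x\le m-1$. The resulting left side is at most $(1+m\eta\rho)R(T)$. ∎

**Lemma 5.** *For every $h\ne0$ there is a probability vector $\lambda$ such that $h^\top u=0$ implies $\sum_y(1-\lambda_y)u_y^2\ge\|u\|_\infty^2$.*

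*Proof.* We need $\lambda_xu_x^2\le\sum_{y\ne x}(1-\lambda_y)u_y^2$ for each $x$. Scale $h$ so that its largest absolute entry is $|h_o|=1$, and put $H=\sum_{y\ne o}h_y^2$. If $H\le1$, take $\lambda_o=1$ and apply Cauchy–Schwarz.

Suppose $H>1$. For $t\in(0,1)$, set $\lambda_o=t$. For $y\ne o$, let $\lambda_y\in[0,1/2]$ solve $\lambda_y(1-\lambda_y)=t(1-t)h_y^2$. The sum $\sum_y\lambda_y$ is continuous in $t$ and tends to 0 as $t\to0$. It is at least $t+t(1-t)H$, which exceeds 1 for $t>1/H$. Choose $t$ so that the sum is 1.

Now every $\lambda_y$ is below 1, and Cauchy–Schwarz gives

$$\lambda_x(1-\lambda_x)u_x^2=t(1-t)\Big(\sum_{y\ne x}h_yu_y\Big)^2\le\Big(\sum_{y\ne x}\lambda_y\Big)\sum_{y\ne x}(1-\lambda_y)u_y^2.$$

Divide by $1-\lambda_x=\sum_{y\ne x}\lambda_y$. ∎

**Lemma 6.** *If $a\in(0,\infty)^m$ satisfies $\inf_{\mathcal B}\|w(\theta)\|_a>\sqrt2$, then Pilot-test has $\limsup_TR(T)/\log T\le\sum_za_z\Delta_z$.*

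*Proof.* Constants may depend on the instance. With $n$ pulls per arm, $\hat\mu-\mu=\hat P^{-1}\bar\epsilon$. So for $u\le1$, the estimate exists and has error at most $u$, except with probability $Ce^{-cnu^2}$. In particular, stage 3 commits wrongly with probability $o(1/T)$.

Stage 2 commits wrongly only if $\|\hat w(\mu)\|_n>\sqrt{2\ell}+J\sqrt m$. Given stage 1, this norm is a 1-Lipschitz function of the Gaussian noise with mean at most $J\sqrt m$, by the proof of Lemma 1. The event therefore has probability at most $1/T$. Wrong commitments thus cost $O(1)$.

Let $E$ be the event that the stage 1 estimation error, and all the variables $\xi$ of stages 1 and 2, are at most $\ell^{-1/8}$. Lemma 2 gives $\mathbb P(E^c)=O(\ell^{-3/4})$. The stages last $O(K\ell)$ rounds in total, so exploration on $E^c$ costs $o(\ell)$.

For $b\in[1/K,K]^m$, (1) gives $\|d\|_\infty\le C\sqrt K\|w(\theta)\|_b$. Hence on $E$, in both stages and for all such $b$ and all $\theta$,

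$$\big|\,\|\hat w(\theta)\|_b-\|w(\theta)\|_b\big|\le\beta\,(1+\|w(\theta)\|_b),\qquad\beta=O(K\ell^{-1/8})=o(1/K).\tag{6}$$

On $E$ and for large $T$, we have $\hat x=1$, and $a$ is feasible in stage 1 by (6). Therefore $\sum_z\hat a_z\Delta_z\le\sum_za_z\Delta_z+o(1)$. Applying (6) with $b=\hat a$ in each stage, the stage 2 statistic is at least

$$\sqrt\ell\,\big(\sqrt2+1/K-O(\beta)\big)>\sqrt{2\ell}+J\sqrt m.$$

So the algorithm commits to arm 1 after regret at most $\ell\sum_za_z\Delta_z+o(\ell)$. ∎

*Proof of Thm. 7.* By (1), every sufficiently large $a$ satisfies the hypothesis of Lemma 6. This proves consistency.

For a silent shift $d$, put $v=Pd$ and $u_x=v_x/\Delta_x$ for $x\ge2$. Note that $v_1=0$. By Thm. 2, all these vectors $u$ lie in one hyperplane of $\mathbb R^{m-1}$ through the origin. Let $\lambda_2,\dots,\lambda_m$ be the weights that Lemma 5 gives for it. Fix $\gamma>0$ and set

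$$B=1+8\eta\rho,\qquad a_x=2B^2(1-\lambda_x+\gamma)/\Delta_x^2\quad(x\ge2).$$

Suppose $d$ is silent and $\mu-d\in\mathcal B$, so that $d_1-d_x\ge\Delta_x$ for some $x\ge2$. Let $D=\max_yd_y-\min_yd_y$. Then $|v_z-d_z|\le\eta D$ for every $z$. It follows that $D\le2\|v\|_\infty+2\eta D$, and so $D\le4\|v\|_\infty$. Hence

$$\Delta_x\le|v_x|+8\eta\|v\|_\infty\le B\Delta_x\|u\|_\infty.$$

By (1) and Lemma 5,

$$\sum_{z\ge2}a_zw_z(\mu-d)^2\ge2B^2(1+\gamma)\|u\|_\infty^2\ge2+2\gamma.$$

Consider the set of $\theta\in\mathcal B$ with $w_1(\theta)\le1$ and $\sum_{z\ge2}a_zw_z(\theta)^2\le2+\gamma$. It is compact by (1), and $w_1$ has no zero on it by the last display. A sufficiently large $a_1$ therefore gives $\inf_{\mathcal B}\|w\|_a^2\ge2+\gamma$. Since $\Delta_1=0$, Lemma 6 yields

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le B^2\sum_{x\ge2}\frac{2(1-\lambda_x+\gamma)}{\Delta_x}.$$

Let $\gamma\to0$ and use $\sum_x\lambda_x/\Delta_x\ge1/\Delta_m$. ∎
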